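\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Gibbs conditioning under extreme deviation for arbitrary laws: mixtures at every level, independence at most levels, down to probability $e^{-o(n^2)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ real sample of size $n$ is conditioned on an exceedance of its sum which has probability at least $e^{-L}$. Nothing is assumed on the common law, which may depend on $n$. For $n/k\le L\le n^2/k^2$ we prove that the law of $k$ summands is within $C(k^2L/n^2)^{1/3}$, in total variation, of a mixture of i.i.d.\ samples from exponential tilts of the law cut at an explicit quantile. On average over the levels, indexed by their log-probability, a single tilt achieves the same bound, so that the summands are nearly independent at most levels. The constant is absolute, and the rate is optimal as a bound valid for all laws. For fixed $k$, the range in which this form of the Gibbs principle holds uniformly in the law is therefore exactly that of probabilities $e^{-o(n^2)}$. For nonnegative summands whose log-tail is regularly varying with index larger than one, the same range gives the classical principle at all high levels, with no cut and no smoothness condition.
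\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent real random variables with common law $P$, and write $X_1^k:=(X_1,\dots,X_k)$ and $S_n:=X_1+\dots+X_n$. The Gibbs conditional principle predicts that, given a rare event $(S_n\ge x)$, the variables $X_1,\dots,X_k$ are nearly independent, with a common law proportional to $e^{ty}P(dy)$. We ask how rare the event may be if this prediction is to hold whatever $P$ is.

The question comes from Biret, Broniatowski and Cao \cite{BBC}, who continue \cite{BC}. They consider extreme deviations, that is $x=na_n$ with $a_n\to\infty$, for light tailed densities which are smooth and nearly log-concave. With $s$ the standard deviation of the tilted law, they obtain the tilted approximation of the conditional density when $a_n/(s\sqrt n)\to0$. They report a threshold for conditional independence when this ratio is of order one. In their regularly varying case these two regimes have a description which does not involve the density: $-\log\PP(S_n\ge na_n)$ is $o(n^2)$ in the first one and of order $n^2$ in the second (Remark \ref{rem:BBC}). We show that $n^2$ is the exact threshold for the class of all laws on the line.

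Let $n/k\le L\le n^2/k^2$ and
\[
\theta:=\Big(\frac{k^2L}{n^2}\Big)^{1/3}.
\]
The approximating laws are the tilts of $P$ restricted to $(-\infty,b]$, where $b$ is an explicit high quantile of $P$. The main results are the following.

\begin{itemize}
\item At every level $x$ with $\PP(S_n\ge x)\ge e^{-L}$, the conditional law of $X_1^k$ is within $C\theta$ of a mixture of i.i.d.\ samples from these tilts (Theorem \ref{thm:mix}).
\item Let $x(\ell)$ be the upper quantile of order $e^{-\ell}$ of $S_n$. On average over $\ell\in(0,L]$, the conditional law at level $x(\ell)$ is within $C\theta$ of an i.i.d.\ sample from one tilt (Theorem \ref{thm:pure}).
\item When $n/k$ exceeds an absolute constant, both bounds are attained, up to a constant factor, by a law with four atoms (Theorem \ref{thm:opt}).
\end{itemize}
No moment, density or tail regularity is required. Neither the cut nor the exceptional levels can be dispensed with (Example \ref{ex:three}).

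Earlier conditional theorems rest on hypotheses about $P$. Csisz\'ar \cite{Cs} treats a fixed law under a fixed convex constraint. Growing blocks are studied under Cram\'er type conditions by Diaconis and Freedman \cite{DF}, Dembo and Zeitouni \cite{DZ}, and Broniatowski and Caron \cite{BCa}. Cator and Ferrari \cite{CF} deal with log-concave integer variables. For subexponential laws, Armend\'ariz and Loulakis \cite{AL} show that one summand carries a large enough deviation and that the others are unaffected. Berger, Birkner and Yuan \cite{BBY} describe the passage from collective to individual behaviour under tail regularity, including a window where the two coexist. In their own settings several of these results allow longer blocks than ours and exclude no level. Theorem \ref{thm:opt} and Example \ref{ex:three} show that neither improvement is possible uniformly in $P$. The closest hypothesis-free work known to us is that of Hahn and Klass \cite{HK}. It concerns probabilities rather than conditional laws: one truncation and an exponential bound give a function $F$ with $cF^2\le\PP(S_n\ge x)\le2F$. The use of a single cut for an arbitrary law is taken from there.

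The plan is as follows. Section \ref{sec:not} fixes notation. Section \ref{sec:lower} states the tail estimate which replaces the Edgeworth expansions of \cite{BBC}. Section \ref{sec:gibbs} contains the main theorems, and Section \ref{sec:weibull} returns to Weibull-like tails. Proofs are gathered in Section \ref{sec:app}.

Two outside tools are used: the entropy argument of \cite{Cs} and an inequality of Feige \cite{Fe}. Theorem \ref{thm:pure} is guided by the familiar principle of statistical mechanics that convexity confines the coexistence of phases to exceptional values of a parameter. Here $-\log\PP(S_n\ge x)$ need be neither convex nor concave, and a covering argument is used instead.

\section{Notation and basic facts}\label{sec:not}

The letters $c,C$ denote positive absolute constants, which may change from line to line. For probability measures $\mu,\mu'$ let $\dtv(\mu,\mu'):=\sup_A|\mu(A)-\mu'(A)|$, let $K(\mu,\mu'):=\int\log(d\mu/d\mu')\,d\mu$, and let $H^2(\mu,\mu'):=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. We use the standard inequalities
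\begin{equation}\label{eq:dist}
\dtv^2\le H^2\le K,\qquad H^2(\mu^{\otimes k},\mu'^{\otimes k})\le kH^2(\mu,\mu').
\end{equation}

Write $\PP_x:=\PP(\,\cdot\mid S_n\ge x)$, with expectation $\EE_x$, and let $P_{x,k}$ be the law of $X_1^k$ under $\PP_x$. For $\ell>0$ put
\[
x(\ell):=\max\{x:\ \PP(S_n\ge x)\ge e^{-\ell}\}.
\]
If $P$ has no atom, then $\PP(S_n\ge x(\ell))=e^{-\ell}$.

Let $Q$ be a law whose support has a finite upper end $b$. For $t\ge0$ define
\[
\Lambda(t):=\log\int e^{ty}Q(dy),\qquad \pi_t(dy):=e^{ty-\Lambda(t)}Q(dy).
\]
If $Q(\{b\})>0$ we add the limit in variation $\pi_\infty:=\delta_b$ and set $\cT:=[0,\infty]$. Otherwise $\cT:=[0,\infty)$. Let
\[
m(t):=\int y\,\pi_t(dy),\qquad D(t):=K(\pi_t,Q),\qquad I(z):=\sup_{t\ge0}\big(tz-\Lambda(t)\big).
\]
The value $m(0)=-\infty$ is allowed. Unless $Q=\delta_b$, the functions $m$ and $D$ are continuous and strictly increasing on $\cT$, with limits $b$ and $-\log Q(\{b\})$ at infinity. The function $I$ is convex and nondecreasing, and $I(z)<\infty$ exactly when $Q([z,\infty))>0$. For such $z$ let $\tau(z)$ be the least $t\in\cT$ with $m(t)\ge z$; then $I(z)=D(\tau(z))$. Any law $\mu$ with finite mean $z$ satisfies $I(z)\le K(\mu,Q)$.

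We recall Csisz\'ar's argument \cite{Cs}. Let $\mu$ be $Q^{\otimes N}$ conditioned on $(S_N\ge Nz)$, an event of probability $M>0$. Writing out the likelihood ratio gives
\begin{equation}\label{eq:chernoff}
0\le K\big(\mu,\pi_{\tau(z)}^{\otimes N}\big)\le-\log M-NI(z).
\end{equation}
Relative entropy with respect to a product is superadditive over disjoint blocks, and $\lfloor N/k\rfloor\ge N/(2k)$ for $k\le N$. Hence the $k$-dimensional marginal $\mu_k$ of $\mu$ satisfies
\begin{equation}\label{eq:csiszar}
\dtv^2\big(\mu_k,\pi_{\tau(z)}^{\otimes k}\big)\le\frac{2k}{N}\big(-\log M-NI(z)\big).
\end{equation}
The same holds if $Q$ is unbounded above and $\Lambda$ is finite on $\RR_+$.

When $Q=P(\,\cdot\mid(-\infty,b])$ we write $\pi_{t,b}$ for $\pi_t$, so that
\[
\pi_{t,b}(dy)\ \propto\ e^{ty}\,\mathbf 1(y\le b)\,P(dy).
\]
Lowering $b$ if necessary, we always take it to be the upper end of the support of $Q$.

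\section{The Chernoff bound with one summand at its maximum}\label{sec:lower}

By \eqref{eq:csiszar}, a conditional principle follows from a lower bound on $M$ which nearly matches $e^{-NI(z)}$. Gaps in the support of $Q$ rule out such a bound in general. It becomes true once one summand is given the value $b$.

\begin{proposition}\label{prop:free}
There is an absolute constant $c_0\in(0,1)$ such that, for every law $Q$ whose support has finite upper end $b$, every $N\ge1$ and every $z$ with $I(z)<\infty$,
\[
Q^{\otimes(N-1)}\big(S_{N-1}+b\ge Nz\big)\ \ge\ \frac{c_0\,e^{-NI(z)}}{(1+NI(z))^2}.
\]
\end{proposition}

The proof is in Section \ref{pf:free}. It uses Feige's inequality \cite[Theorem 1]{Fe}: if $Y_1,\dots,Y_j$ are independent and nonnegative with $\EE Y_i\le1$, then
\begin{equation}\label{eq:feige}
\PP\Big(\sum Y_i<\sum\EE Y_i+1\Big)\ge\frac1{13}.
\end{equation}
For related lower bounds on tail probabilities see \cite{JP,HK}.

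\section{Gibbs conditional principles for an arbitrary law}\label{sec:gibbs}

Fix a law $P$ on $\RR$, integers $1\le k\le n$, and $L$ with
\begin{equation}\label{eq:range}
n/k\le L\le n^2/k^2 .
\end{equation}
Smaller values of $L$ are of little interest: if $\PP(S_n\ge x)\ge e^{-L}$, superadditivity gives $\dtv^2(P_{x,k},P^{\otimes k})\le2kL/n$, so that $k$ summands do not feel the conditioning when $L=o(n/k)$. Define
\begin{equation}\label{eq:param}
\theta:=\Big(\frac{k^2L}{n^2}\Big)^{1/3},\qquad \nu:=\frac{\theta n}{k},\qquad r:=\frac{\theta^2n}{k},\qquad p:=\frac{\nu}{n}e^{-r},
\end{equation}
and cut $P$ at
\begin{equation}\label{eq:b}
b:=\inf\{y:\ \PP(X_1>y)\le p\}.
\end{equation}
This $b$ is the upper end of the support of $P(\,\cdot\mid(-\infty,b])$. It does not depend on the level.

\subsection{A result at every level}

\begin{theorem}\label{thm:mix}
Let $P$ be any law on $\RR$ and assume \eqref{eq:range}. For every $x$ with $\PP(S_n\ge x)\ge e^{-L}$ there is a probability measure $w_x$ on $\cT$ such that
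\[
\dtv\Big(P_{x,k},\ \int\pi_{t,b}^{\otimes k}\,w_x(dt)\Big)\le C\Big(\frac{k^2L}{n^2}\Big)^{1/3}.
\]
\end{theorem}

The proof is in Section \ref{pf:mix}, and it identifies $w_x$. Remove the summands larger than $b$. Let $T$ be their sum and $N$ the number of remaining ones. Then $w_x$ is the law of $\tau((x-T)/N)$ under $\PP_x(\,\cdot\mid N\ge n/2)$. In words, the bulk of the sample takes the tilt needed to supply what the large summands have not supplied.

The exponent $1/3$ comes from a balance. On average at most $2\nu$ summands are removed, and the bulk is within relative entropy $Cr$ of a tilted sample, where $\nu r=L$. The two resulting errors are of orders $k\nu/n$ and $\sqrt{kr/n}$, and both equal $\theta$.

\subsection{Conditional independence at most levels}

The next theorem removes the mixture. It is the main result of the paper.

\begin{theorem}\label{thm:pure}
Let $P$ be any law on $\RR$ and assume \eqref{eq:range}. There is a measurable function $t:(0,L]\to\cT$ such that
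\[
\frac1L\int_0^L\dtv\Big(P_{x(\ell),k},\ \pi_{t(\ell),b}^{\otimes k}\Big)\,d\ell\ \le\ C\Big(\frac{k^2L}{n^2}\Big)^{1/3}.
\]
\end{theorem}

The proof is in Section \ref{pf:pure}, where $t(\ell)$ is a median of $w_{x(\ell)}$. By Markov's inequality the distance is at most $C\sqrt\theta$ outside a set of $\ell$ of measure $\sqrt\theta\,L$. This gives the asymptotic form of the result.

\begin{corollary}
Let $P$, $k$ and $L$ depend on $n$ in any way, with $L\ge n/k$ and $k^2L=o(n^2)$. Then $\dtv(P_{x(\ell),k},\pi_{t(\ell),b}^{\otimes k})\to0$, uniformly over $\ell\in(0,L]$ outside a set of Lebesgue measure $o(L)$.
\end{corollary}

\begin{example}\label{ex:three}
Let $q:=2^{-n}/n$ and let $P$ give masses $(1-q)/2$, $(1-q)/2$, $q$ to the points $-1$, $0$, $n$.

The event $(S_n\ge0)$ occurs if all the summands vanish, or if one of them equals $n$. Each case has probability $(1+o(1))2^{-n}$. Thus $P_{0,2}$ tends to the equal mixture of $\delta_{(0,0)}$ and of the uniform law on $\{-1,0\}^2$, which is not a product. Exceptional levels therefore exist, already for $L$ of order $n$.

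At the level $x=-n/4$ the atom at $n$ plays no role, and $\PP_x(X_1=0)\to3/4$. The tilt of the uncut law gives the point $0$ the mass $(1+e^{-t}+2qe^{tn}/(1-q))^{-1}$, whose supremum over $t$ tends to $2/3$. The cut is therefore needed, even for bounded summands and even if mixtures are allowed.
\end{example}

\subsection{Optimality of the rate and of the threshold}

\begin{theorem}\label{thm:opt}
There are absolute constants $c,C$ with the following property. Let $n/k\ge C$ and $L\ge n/k$, and put $\vartheta:=\min\{1,(k^2L/n^2)^{1/3}\}$. There exist a law $P$ with four atoms, and a set of $\ell\in(0,L]$ of measure at least $L/40$, on which
\[
\dtv\Big(P_{x(\ell),k},\ \int\pi_{t,b}^{\otimes k}\,w(dt)\Big)\ge c\,\vartheta
\]
for every cut $b$ and every probability measure $w$. If $k\ge2$, then for the same $\ell$ the distance from $P_{x(\ell),k}$ to any mixture $\int\pi_{t,b}^{\otimes k}\,w(dt,db)$ over both parameters is at least $c\,\vartheta^2$.
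\end{theorem}

The proof is in Section \ref{pf:opt}. Thus, for $L\ge n/k\to\infty$, the approximations of Theorems \ref{thm:mix} and \ref{thm:pure} hold with vanishing error uniformly in $P$ if and only if $k^2L=o(n^2)$. For fixed $k$ this is the range of probabilities $e^{-o(n^2)}$. For ordinary large deviations, where $L$ is of order $n$, it is the range $k=o(\sqrt n)$.

\subsection{Other empirical means}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $P_Z$ on any measurable space, let $f$ be a real measurable function, and condition on $\sum f(Z_i)\ge x$. Theorems \ref{thm:mix} and \ref{thm:pure} hold for $(Z_1,\dots,Z_k)$, with tilts proportional to $e^{tf}\mathbf 1(f\le b)P_Z$. Indeed, all the measures involved have densities with respect to $P_Z^{\otimes k}$ which depend only on $(f(z_1),\dots,f(z_k))$. The distances are therefore those for $X_i=f(Z_i)$.

\section{Weibull-like tails without smoothness}\label{sec:weibull}

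We now fix one law on $\RR_+$ and assume only that $G(y):=-\log\PP(X_1\ge y)$ is regularly varying at infinity with index $\kappa>1$. Let $\pi^a$ be the tilt of the uncut law $P$ which has mean $a$.

\begin{theorem}\label{thm:weibull}
(i) Under this assumption there are $a_0$ and $C_P$, depending only on $P$, such that for all $a\ge a_0$ and $1\le k\le n$,
\[
\dtv\big(P_{na,k},(\pi^a)^{\otimes k}\big)\le C_P\sqrt{\frac{k\,(G(a)+\log n)}{n}} .
\]
In particular, for fixed $k$ the distance at $a=a_n$ tends to $0$ if $a_n\to\infty$ and $G(a_n)=o(n)$.

(ii) Let $\kappa>1$ and $a_n^\kappa/n\to\infty$. There is a law with a density on $\RR_+$ and with $G(y)\sim y^\kappa$ such that, along a subsequence, $P_{na_n,2}$ stays at distance at least $1/50$ from every product measure.
\end{theorem}

The proof is in Section \ref{pf:weibull}.

\begin{remark}\label{rem:BBC}
In the regularly varying case of \cite{BBC} one has $a_n^2/s^2\sim\kappa(\kappa-1)G(a_n)$, and $-\log\PP(S_n\ge na_n)$ is of order $nG(a_n)$. Their condition $a_n/(s\sqrt n)\to0$ is thus the condition $G(a_n)=o(n)$ of part (i). Under it, smoothness is not needed for the conditional principle in variation norm under exceedance. Part (ii) shows that for faster growth some further hypothesis is needed even for independence. We make no claim about smooth densities beyond the threshold, nor about the boundary case where $G(a_n)$ is of order $n$.
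\end{remark}

\section{Appendix}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:free}}\label{pf:free}

The case $Q=\delta_b$ is trivial. Let $t:=\tau(z)$. Raising $z$ to $m(t)$ shrinks the event and does not change $I(z)$, so we assume $z=m(t)$. Put $D:=D(t)$, $\cI:=ND$ and $A:=(S_{N-1}+b\ge Nz)$. If $t=\infty$, then $A$ has probability $Q(\{b\})^{N-1}\ge e^{-\cI}$.

Let $t<\infty$. In the rest of this proof, $\PP$ and $\EE$ refer to $X_1,\dots,X_N$ i.i.d.\ with law $\pi_t$. Inequality \eqref{eq:feige}, applied to $Y_i=(b-X_i)/(b-z)$ for $i<N$, gives
\begin{equation}\label{eq:A13}
\PP(A)\ge1/13 .
\end{equation}
This settles the case $t=0$. For $t>0$ define
\[
\rho_i:=tX_i-\Lambda(t),\qquad W:=\cI-\sum_{i<N}\rho_i,\qquad Z:=\rho_N-W=t(S_N-Nz).
\]
Then $\EE\rho_i=D$ and $\EE e^{-\rho_i}=1$. Changing the measure,
\[
Q^{\otimes(N-1)}(A)=e^{-\cI}\,\Gamma,\qquad\text{where }\Gamma:=\EE[e^W;A].
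\]
We must show that $\Gamma\ge c/(1+\cI)^2$.

\textbf{Case 1:} $\EE Z_+\le2$. Since $\EE[Z\mid W]=D-W\ge-W$, Jensen's inequality gives $\EE(-W)_+\le2$. Hence $\PP(W<-52)\le1/26$, and $\Gamma\ge e^{-52}/26$ by \eqref{eq:A13}.

\textbf{Case 2:} $\EE Z_+>2$. Let $f(y):=\min(y_+,1)$. As $yf(y)\ge y_+-1$, we have $\EE[Zf(Z)]\ge1$. We leave one summand out, as in Stein's method. By symmetry,
\begin{equation}\label{eq:stein}
1\le\EE[Zf(Z)]=N\,\EE\chi(W),\qquad \chi(v):=\EE[(\rho_N-D)f(\rho_N-v)].
\end{equation}
Outside $A$ we have $Z<0$ whatever the value of $X_N\le b$, so $\chi(W)=0$ there. We claim that
\begin{equation}\label{eq:chi}
\chi(v)\le CDe^{v/2}\qquad\text{for all }v\in\RR .
\end{equation}
Write $\rho:=\rho_N$ and $\psi(y):=e^{-y}-1+y\ge0$, so that $\EE\psi(\rho)=D$. Since $\rho-D$ is centred,
\[
\chi(v)\le\EE\big[(|\rho|+D)\,|f(\rho-v)-f(-v)|\big].
\]
The last factor is at most $\min(|\rho|,1)$, and $|y|\min(|y|,1)\le e\,\psi(y)$ for all $y$. Thus $\chi\le(e+1)D$, which proves \eqref{eq:chi} for $v\ge-2$. For $v<-2$ the last factor vanishes unless $\rho<v+1$. This event has probability at most $e^{v+1}$, because $\EE e^{-\rho}=1$, and on it $|\rho|\le Ce^{v/2}\psi(\rho)$. So \eqref{eq:chi} holds in all cases.

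By \eqref{eq:stein}, \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\[
1\le C\cI\,\EE[e^{W/2};A]\le C\cI\sqrt\Gamma ,
\]
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:mix}}\label{pf:mix}

Here and in Section \ref{pf:pure} we may assume $\theta\le1/8$. From \eqref{eq:range} and \eqref{eq:param},
\begin{equation}\label{eq:r}
\nu r=L,\qquad r^3=kL^2/n\ge L\ge1,\qquad\text{hence}\quad\log(2+L)\le Cr .
\end{equation}
Let $Q:=P(\,\cdot\mid(-\infty,b])$ and let $J$ be the number of $i\le n$ with $X_i>b$. Put
\[
F(x):=\PP(S_n\ge x),\qquad F^+(x):=\PP(S_{n-1}+b\ge x).
\]

\begin{lemma}\label{lem:cut}
If $F(x)\ge e^{-L}$, then $\EE_xJ\le2\nu$. For every $x\in\RR$,
\begin{equation}\label{eq:Fplus}
F^+(x)\le2e^r\max\{F(x),e^{-L}\}.
\end{equation}
\end{lemma}

\begin{proof}
Realize $X_i$ as the image of a uniform variable $U_i$ under the quantile function of $P$. Let $J'$ count the $i$ with $U_i>1-p$. Note that $X_i>b$ implies $U_i>1-p$, which in turn implies $X_i\ge b$. Hence $J\le J'$ and
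\[
np\,F^+(x)\le\EE[J';S_n\ge x].
\]
In particular $F^+(x)=0$ if $F(x)=0$. Otherwise write $F(x)=e^{-y}$. Since $\EE e^{rJ'}\le\exp(npe^r)=e^\nu$, Jensen's inequality gives
\[
\EE_xJ'\le r^{-1}\log\EE_xe^{rJ'}\le(y+\nu)/r\le\nu(1+y/L).
\]
This proves the first claim. As $np=\nu e^{-r}$, it also gives $F^+(x)\le e^re^{-y}(1+y/L)$. For $y\le L$ this is at most $2e^rF(x)$. The bound is nonincreasing in $y$, since $L\ge1$, so for $y>L$ it is at most $2e^{r-L}$.
\end{proof}

Fix $x$ with $F(x)\ge e^{-L}$. Let $N:=n-J$ and $\Omega:=(N\ge n/2)$. By Lemma \ref{lem:cut} and exchangeability,
\begin{equation}\label{eq:bad}
\PP_x(\Omega^c)\le4\nu/n\le4\theta\le1/2,\qquad \PP_x\big(\max_{i\le k}X_i>b\big)\le2k\nu/n=2\theta .
\end{equation}
If $Q=\delta_b$, the second bound proves Theorems \ref{thm:mix} and \ref{thm:pure}. We exclude this case from now on.

Let $\cF$ be generated by the positions and the values of the summands larger than $b$, and let $T$ be their sum. Under $\PP$ and given $\cF$, the other $N$ summands are i.i.d.\ with law $Q$. On $\Omega$ define, for $y\in\RR$, the $\cF$-measurable quantities
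\[
M_y:=Q^{\otimes N}(S_N\ge y-T),\quad M_y^+:=Q^{\otimes(N-1)}(S_{N-1}+b\ge y-T),\quad \cI_y:=NI\Big(\frac{y-T}N\Big).
\]
On $\Omega$, the restriction of $\PP_x$ to $\cF$ has density $M_x/F(x)$ with respect to $\PP$. By exchangeability,
\begin{equation}\label{eq:Mplus}
\tfrac12\,\EE[M_y^+;\Omega]\le\EE\Big[\frac Nn M_y^+;\Omega\Big]=\EE[M_y^+;\Omega,\ X_n\le b]\le F^+(y).
\end{equation}

On $\Omega\cap(M_x>0)$ put $\tau:=\tau((x-T)/N)$ and $\Delta:=-\log M_x-\cI_x$. By \eqref{eq:chernoff} and Proposition \ref{prop:free},
\[
0\le\Delta\le\log(M_x^+/M_x)+2\log(1+\cI_x)-\log c_0 .
\]
By \eqref{eq:bad}, \eqref{eq:Mplus} and \eqref{eq:Fplus},
\[
\EE_x\Big[\frac{M_x^+}{M_x}\,\Big|\,\Omega\Big]\le\frac{4F^+(x)}{F(x)}\le8e^r,\qquad
\EE_x[e^{\cI_x}\mid\Omega]\le\EE_x\Big[\frac1{M_x}\,\Big|\,\Omega\Big]\le2e^L .
\]
Jensen's inequality and \eqref{eq:r} now give $\EE_x[\Delta\mid\Omega]\le Cr$.

Under $\PP_x$ and given $\cF$, the $N$ remaining summands have the law $Q^{\otimes N}$ conditioned on $(S_N\ge x-T)$. On the $\cF$-measurable event $\Omega\cap(\max_{i\le k}X_i\le b)$, inequality \eqref{eq:csiszar} shows that the conditional law of $X_1^k$ is within $\sqrt{4k\Delta/n}$ of $\pi_\tau^{\otimes k}$. Let $w_x$ be the law of $\tau$ under $\PP_x(\,\cdot\mid\Omega)$. The distance in the theorem is then at most
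\[
\PP_x(\Omega^c)+\PP_x\big(\max_{i\le k}X_i>b\mid\Omega\big)+\Big(\frac{4k}{n}\EE_x[\Delta\mid\Omega]\Big)^{1/2}\le8\theta+C\sqrt{kr/n}.
\]
Since $kr/n=\theta^2$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:pure}}\label{pf:pure}

We keep the notation of Section \ref{pf:mix} and show that $w_{x(\ell)}$ is concentrated for most $\ell$. Each tilt which is likely at one level gives a way to reach other levels, by changing the tilt of half of the sample. If two distant tilts are both likely, this comparison forces the cost $\ell$, less the entropy spent on that half, to jump upwards. There is room for only a limited amount of such jumps.

\medskip
\textbf{Step 1: tilts indexed by their entropy.} The set
\[
\cS:=\{\tfrac n2D(t):\ t\in\cT,\ m(t)>-\infty\}
\]
is an interval with left end $0$. For $s\in\cS\cup(0,\infty)$ put
\[
\gamma(s):=\tfrac n2\max\{z:\ \tfrac n2I(z)\le s\}.
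\]
Since $I$ is convex, $\gamma$ is concave. It satisfies $\gamma(\frac n2D(t))=\frac n2m(t)$, so it is strictly increasing on $\cS$. For $s=\frac n2D(t)$ and $s'=\frac n2D(t')$ in $\cS$ define the distance
\[
h(s,s'):=\sqrt{n/2}\ H(\pi_t,\pi_{t'}).
\]
We need three properties of $h$.

First, $h(s,s')$ does not decrease when the interval $[s,s']$ is enlarged. This follows from the convexity of $\Lambda$ and from
\[
1-\tfrac12H^2(\pi_t,\pi_{t'})=\exp\Big(\Lambda\big(\tfrac{t+t'}2\big)-\tfrac12\Lambda(t)-\tfrac12\Lambda(t')\Big),
\]
with a passage to the limit if $t'=\infty$.

Second, for $t<t'$ we have $K(\pi_{t'},\pi_t)=D(t')-tm(t')+\Lambda(t)\le D(t')-D(t)$. By \eqref{eq:dist},
\begin{equation}\label{eq:hs}
h^2(s,s')\le|s'-s| .
\end{equation}

Third, for $0\le\eta\le1$,
\begin{equation}\label{eq:strong}
\gamma\big((1-\eta)s+\eta s'-\eta(1-\eta)h^2(s,s')\big)\ge(1-\eta)\gamma(s)+\eta\gamma(s').
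\end{equation}
To see this, let $\bar\pi:=(1-\eta)\pi_t+\eta\pi_{t'}$ and let $\bar z$ be its mean. Then
\[
I(\bar z)\le K(\bar\pi,Q)=(1-\eta)D(t)+\eta D(t')-\big[(1-\eta)K(\pi_t,\bar\pi)+\eta K(\pi_{t'},\bar\pi)\big].
\]
By $K\ge H^2$ and the triangle inequality, the bracket is at least $\eta(1-\eta)H^2(\pi_t,\pi_{t'})$. The definition of $\gamma$ gives \eqref{eq:strong}.

\medskip
\textbf{Step 2: comparison of two levels.} For $\ell\in(0,L]$ let $q_\ell$ be the quantile function of $\sigma:=\frac n2D(\tau)$ under $\PP_{x(\ell)}(\,\cdot\mid\Omega)$. The map $(\ell,\alpha)\mapsto q_\ell(\alpha)$ is measurable, with values in $\cS$. Fix $\alpha\in(0,1/2)$ and put
\[
s_-(\ell):=q_\ell(\alpha),\qquad s_+(\ell):=q_\ell(1-\alpha),
\]
\[
L_\alpha:=L+\log\frac4\alpha,\qquad R:=r+\log\frac{216\,L_\alpha^2}{c_0\,\alpha}.
\]
By \eqref{eq:r}, $R\le Cr\log(1/\alpha)$ and $L_\alpha\le CL\log(1/\alpha)$.

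\begin{lemma}\label{lem:shift}
We have $s_+(\ell)\le L_\alpha$. Let $\ell,\ell'\in(0,L]$ and $v:=\ell'-\ell-R$. If $v\ge0$, let $s:=s_-(\ell)$. If $v<0$, let $s:=s_+(\ell)$ and assume $s+v>0$. Then
\[
x(\ell')-x(\ell)\ge\gamma(s+v)-\gamma(s).
\]
\end{lemma}

\begin{proof}
Write $x:=x(\ell)$. The event $\Omega\cap(M_x<e^{-L_\alpha})$ has $\PP_x$-probability at most $e^{-L_\alpha}/F(x)\le\alpha/4$. Since $\PP_x(\Omega)\ge1/2$, each of the $\cF$-measurable events
\[
\Omega_-:=\Omega\cap(M_x\ge e^{-L_\alpha},\ \sigma\le s_-(\ell)),\qquad
\Omega_+:=\Omega\cap(M_x\ge e^{-L_\alpha},\ \sigma\ge s_+(\ell))
\]
has $\PP_x$-probability at least $\alpha/4$. On both, $\sigma\le\cI_x\le-\log M_x\le L_\alpha$. This proves the first claim.

Let $\Omega_*:=\Omega_-$ if $v\ge0$ and $\Omega_*:=\Omega_+$ otherwise. Put $y:=x+\gamma(s+v)-\gamma(s)$. On $\Omega_*$, the concavity of $\gamma$ gives $y-x\le\gamma(\sigma+v)-\gamma(\sigma)$. Also $x-T\le Nm(\tau)=(N-\frac n2)m(\tau)+\gamma(\sigma)$. Hence
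\[
y-T\le(N-\tfrac n2)\,m(\tau)+\gamma(\sigma+v).
\]
As $I$ is convex and nondecreasing,
\[
\cI_y\le(N-\tfrac n2)D(\tau)+\sigma+v=\cI_x+v\le2L_\alpha .
\]
Proposition \ref{prop:free} and the bound $M_x\le e^{-\cI_x}$ yield $M_y^+\ge c_0M_xe^{-v}/(9L_\alpha^2)$ on $\Omega_*$. Moreover $\EE[M_x;\Omega_*]=F(x)\PP_x(\Omega_*)\ge\alpha e^{-\ell}/4$. By \eqref{eq:Mplus},
\[
F^+(y)\ge\frac{c_0\,\alpha}{72L_\alpha^2}\,e^{-\ell-v}=3e^{r-\ell'} .
\]
By \eqref{eq:Fplus}, $\max\{F(y),e^{-L}\}>e^{-\ell'}\ge e^{-L}$. Thus $F(y)>e^{-\ell'}$, and so $x(\ell')\ge y$.
\end{proof}

\textbf{Step 3: going up and coming back.}

\begin{lemma}\label{lem:cycle}
Let $\ell<\ell'$ in $(0,L]$, $s:=s_-(\ell)$ and $s':=s_+(\ell')$. Suppose that $R<u\le w$ and
\[
\ell'-\ell\ge u,\qquad s'-s-(\ell'-\ell)\ge w .
\]
Then $h^2(s,s+w)$ and $h^2(s'-w,s')$ are both at most $4Rw/u$.
\end{lemma}

\begin{proof}
For $U,W>R$ define
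\[
\Psi(s_0;U,W):=\gamma(s_0+U-R)+\gamma(s_0+W-R)-\gamma(s_0)-\gamma(s_0+U+W).
\]
Take $U:=\ell'-\ell$ and $W:=s'-s-U$. Lemma \ref{lem:shift}, applied from $\ell$ to $\ell'$ and from $\ell'$ to $\ell$, gives
\[
x(\ell')-x(\ell)\ge\gamma(s+U-R)-\gamma(s),\qquad x(\ell)-x(\ell')\ge\gamma(s+W-R)-\gamma(s').
\]
Adding these, $\Psi(s;U,W)\le0$.

Increments of $\gamma$ over intervals of a given length do not increase when the interval moves to the right. Hence $\Psi$ is nondecreasing in $U$ when $s_0$ and $W$ are fixed. It is also nondecreasing in $U$ when $s_1:=s_0+U+W$ and $W$ are fixed, since the part which depends on $U$ is then $\gamma(s_1-U-R)-\gamma(s_1-U-W)$, with $W>R$. By symmetry the same holds for $W$. Therefore
\begin{equation}\label{eq:Psi}
\Psi(s_0;u,w)\le0\qquad\text{for }s_0=s\text{ and for }s_0=s'-u-w .
\end{equation}
In both cases $[s_0,s_0+u+w]\subset[s,s']\subset\cS$. Put
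\[
\Theta:=\frac{uw}{(u+w)^2}\,h^2(s_0,s_0+u+w).
\]
Adding \eqref{eq:strong} for $\eta=u/(u+w)$ and for $\eta=w/(u+w)$, we get
\[
\gamma(s_0+u-\Theta)+\gamma(s_0+w-\Theta)\ge\gamma(s_0)+\gamma(s_0+u+w).
\]
Since $\gamma$ is strictly increasing on $\cS$, this and \eqref{eq:Psi} force $\Theta\le R$. The lemma follows from $uw/(u+w)^2\ge u/(4w)$ and the monotonicity of $h$.
\end{proof}

\textbf{Step 4: a covering argument.} For $\lambda\ge16$ let
\[
B_\lambda:=\{\ell\in(0,L]:\ h^2(s_-(\ell),s_+(\ell))>\lambda R\}.
\]
We prove that its Lebesgue measure satisfies
\begin{equation}\label{eq:weak}
|B_\lambda|\le640\,L_\alpha/\lambda .
\end{equation}
Put $\delta:=16/\lambda\le1$ and $d(\ell):=(s_+(\ell)-s_-(\ell))/2$. On $B_\lambda$, \eqref{eq:hs} gives $\delta d(\ell)>8R$. By the triangle inequality $B_\lambda=B^-\cup B^+$, where
\[
B^-:=\{\ell\in B_\lambda: h^2(s_-,s_-+d)>\lambda R/4\},\qquad B^+:=\{\ell\in B_\lambda: h^2(s_+-d,s_+)>\lambda R/4\}.
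\]

Let $\ell\in B^-$ and $\ell+\delta d(\ell)\le\ell'\le L$. With $u=\delta d(\ell)$ and $w=d(\ell)$ we have $4Rw/u=\lambda R/4$, so the conclusion of Lemma \ref{lem:cycle} fails. Its last hypothesis must fail too, which means that
\begin{equation}\label{eq:sep1}
\ell'-s_+(\ell')>\ell-s_+(\ell)+d(\ell).
\end{equation}
By Vitali's covering lemma there are countably many $\ell_i\in B^-$ such that the closed intervals with centres $\ell_i$ and radii $\delta d(\ell_i)$ are disjoint, while their fivefold enlargements cover $B^-$. By \eqref{eq:sep1}, the intervals
\[
[\ell_i-s_+(\ell_i),\ \ell_i-s_+(\ell_i)+d(\ell_i)]
\]
are disjoint as well. They lie in $[-L_\alpha,L]$. Hence $\sum d(\ell_i)\le2L_\alpha$ and $|B^-|\le20\,\delta L_\alpha$.

Similarly, let $\ell'\in B^+$ and $0<\ell\le\ell'-\delta d(\ell')$. Lemma \ref{lem:cycle} with $u=\delta d(\ell')$ and $w=d(\ell')$ gives
\[
\ell-s_-(\ell)<\ell'-s_-(\ell')-d(\ell').
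\]
The same argument, with the intervals $[\ell_i-s_-(\ell_i)-d(\ell_i),\ \ell_i-s_-(\ell_i)]$, gives $|B^+|\le20\,\delta L_\alpha$. This proves \eqref{eq:weak}.

\medskip
\textbf{Step 5: conclusion.} Integrating \eqref{eq:weak},
\begin{equation}\label{eq:int}
\frac1L\int_0^Lh\big(q_\ell(\alpha),q_\ell(1-\alpha)\big)\,d\ell\le\sqrt R\Big(4+\int_4^\infty\frac{640L_\alpha}{Ly^2}\,dy\Big)\le C\sqrt r\,\log^{3/2}(1/\alpha).
\end{equation}
Define $t(\ell)$ by $\frac n2D(t(\ell))=q_\ell(1/2)$. By \eqref{eq:dist} and the monotonicity of $h$,
\begin{align*}
\dtv\Big(\int\pi_t^{\otimes k}\,w_{x(\ell)}(dt),\ \pi_{t(\ell)}^{\otimes k}\Big)
&\le\sqrt{\frac{2k}n}\int_0^1h\big(q_\ell(\alpha),q_\ell(1/2)\big)\,d\alpha\\
&\le2\sqrt{\frac{2k}n}\int_0^{1/2}h\big(q_\ell(\alpha),q_\ell(1-\alpha)\big)\,d\alpha .
\end{align*}
By \eqref{eq:int}, the average of the right side over $\ell\in(0,L]$ is at most $C\sqrt{kr/n}=C\theta$. Together with Theorem \ref{thm:mix}, this proves Theorem \ref{thm:pure}. \qed

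\subsection{Proof of Theorem \ref{thm:opt}}\label{pf:opt}

\textbf{Step 1: the law and the levels.} Put $\nu:=\vartheta n/k$, $r:=L/\nu$ and $p:=\nu e^{-r}/n$. Then $\nu\ge(n/k)^{2/3}$ and $r\ge\vartheta^2n/k\ge(n/k)^{1/3}$, so that these quantities are as large as needed below. Let
\[
X_i:=Y_i+\delta\xi_i ,
\]
where the $Y_i$ are Bernoulli with parameter $p$, the $\xi_i$ are fair signs, and all are independent. The number $\delta\in(0,1/(4n)]$ is chosen in Step 3. Write $B:=\sum_{i\le n}Y_i$, $\Xi_h:=\sum_{i\le h}\xi_i$ and $p_j:=\PP(B=j)$. The values of $S_n$ are ordered like those of $(B,\Xi_n)$ in the lexicographic order.

Let $j$ be an integer in $[\nu/8,\nu/4]$; there are at least $\nu/10$ of them. We have
\[
p_j\ge(np/j)^j(1-p)^n\ge e^{-L/2},\qquad p_{i+1}/p_i\le16e^{-r}\quad\text{for }i\ge\nu/8 .
\]
Hence $\PP(B>j)\le32e^{-r}p_j$. The intervals $-\log p_j+[r/4,r/2]$ are disjoint, lie in $(0,L]$, and have total length at least $L/40$.

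Take $\ell$ in the interval with index $j$. Then $\PP(B>j)<e^{-\ell}\le p_j$, so that $x:=x(\ell)=j+\delta z$ for some value $z$ of $\Xi_n$. Moreover
\[
\PP_x(B>j)\le32e^{-r/2}\le1/2,\qquad \PP(\Xi_n>z)\le e^{-\ell}/p_j\le e^{-\vartheta^2n/(4k)} .
\]
The standard binomial bound $\PP(\Xi_n>y)\ge ce^{-Cy^2/n}$, valid for $0\le y\le n/2$, then gives
\begin{equation}\label{eq:z}
z\ge c\,\vartheta n/\sqrt k .
\end{equation}

\textbf{Step 2: three test functions.} For $1\le h\le n$ and any positive value $\beta n$ of $\Xi_n$,
\begin{equation}\label{eq:sign}
\EE[\sgn\Xi_h\mid\Xi_n=\beta n]\ge\frac{\beta\sqrt h}{\sqrt{3+h\beta^2}} .
\end{equation}
To prove it, work given $\Xi_n=\beta n$ and let $e_v:=\PP(\Xi_h=v)-\PP(\Xi_h=-v)$ for $v>0$. The symmetric binomial law is unimodal, so $e_v\ge0$. We have $\sum ve_v=h\beta$ and
\[
\sum v^3e_v=\EE\,\Xi_h^3=(3h^2-2h)\beta+h(h-1)(h-2)\,\EE\xi_1\xi_2\xi_3 .
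\]
The case $h=n$ of this identity shows that $\EE\xi_1\xi_2\xi_3\le\beta^3$. Thus $\sum v^3e_v\le3h^2\beta+h^3\beta^3$. H\"older's inequality $(\sum ve_v)^3\le(\sum e_v)^2\sum v^3e_v$ gives \eqref{eq:sign}.

For $0\le h\le k$ define the following functions of $X_1^k$:
\[
\varphi_h:=\mathbf 1(Y_1=\dots=Y_h=0)\,\sgn\Xi_h,\qquad \zeta_h:=\mathbf 1(Y_i=1\text{ for some }h<i\le k).
\]
Under $\PP_x(\,\cdot\mid B>j)$ the signs are fair and independent of the $Y_i$, so $\varphi_h$ and $\varphi_h\zeta_h$ are centred. Under $\PP_x(\,\cdot\mid B=j)$ the set $\{i:Y_i=1\}$ is uniform among the sets of size $j$. It is independent of the signs, which are conditioned on $(\Xi_n\ge z)$. As $kj/n\le1/4$, this set misses $\{1,\dots,k\}$ with probability at least $3/4$. For each $i\le k$, it meets $\{1,\dots,k\}$ exactly in $\{i\}$ with probability at least $3j/(4n)\ge c\vartheta/k$. With \eqref{eq:z} and \eqref{eq:sign} we obtain
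\begin{equation}\label{eq:tests}
\EE_x\zeta_0\ge c_1\vartheta,\qquad \EE_x\varphi_k\ge c_1\vartheta,\qquad \EE_x\big[\varphi_{\lfloor k/2\rfloor}\zeta_{\lfloor k/2\rfloor}\big]\ge c_1\vartheta^2\quad(k\ge2),
\end{equation}
where $c_1>0$ is absolute.

\textbf{Step 3: the tilted laws.} If $b<1-\delta$, then $\zeta_h=0$ almost surely under $\pi_{t,b}^{\otimes k}$. If $b\ge1-\delta$, then for every $t\ge0$, and hence also for $t=\infty$,
\[
0\le\pi_{t,b}(\{\delta\})-\pi_{t,b}(\{-\delta\})\le\sup_{t'\ge0}\frac{2\sinh(t'\delta)}{p\,e^{t'(1-\delta)}}\le\frac{2\delta}p .
\]
Comparing with the law in which these two masses are made equal gives $|\int\varphi_h\,d\pi_{t,b}^{\otimes k}|\le2k\delta/p$. Choose $\delta$ so small that $2k\delta/p\le c_1\vartheta^2/2$.

For a fixed cut $b$, one of the first two inequalities in \eqref{eq:tests} now gives the first claim. Under a product law $\varphi_h$ and $\zeta_h$ are independent, so $|\int\varphi_h\zeta_h\,d\pi_{t,b}^{\otimes k}|\le c_1\vartheta^2/2$ for all $(t,b)$. The third inequality in \eqref{eq:tests} gives the second claim. \qed

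\subsection{Proof of Theorem \ref{thm:weibull}}\label{pf:weibull}

\textbf{Part (i).} Subscripts indicate the law to which $\Lambda$ and $I$ refer. The Chernoff bound for one variable gives $I_P(a)\le G(a)$. Put $t_1:=(G(2a)+1)/a$. The function $G(y)/y$ is regularly varying with positive index. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, there are $A\ge3$ and $a_0$, with $G(a_0)\ge1$ and $a_0>\EE X_1$, such that
\[
G(y)\ge2t_1y\qquad\text{for }a\ge a_0,\ y\ge Aa .
\]
Let $b$ be the first of the numbers $2^iAa$, $i\ge0$, with $G(b)\ge2\log(4n)$. Regular variation gives $G(b)\le C_P(G(a)+\log n)$. For $0\le t\le t_1$, the quantile representation of $X_1$ yields
\[
\EE[e^{tX_1};X_1>b]\le\EE[e^{G(X_1)/2};X_1\ge b]\le\int_0^{e^{-G(b)}}u^{-1/2}\,du\le\frac1{2n}.
\]
Let $Q:=P(\,\cdot\mid[0,b])$. Since $\EE e^{tX_1}\ge1$, we get $\Lambda_Q\ge\Lambda_P-1/n$ on $[0,t_1]$. Also $\Lambda_P(t_1)\ge2at_1-G(2a)$, so the concave function $ta-\Lambda_Q(t)$, which vanishes at $0$, is nonpositive at $t_1$. Its supremum is thus attained in $[0,t_1]$, and $I_Q(a)\le I_P(a)+1/n$.

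Proposition \ref{prop:free} remains true if $b$ exceeds the upper end of the support. Requiring $X_n\ge b$ and $X_i\le b$ for $i<n$, we obtain
\[
\PP(S_n\ge na)\ge e^{-G(b)}\Big(1-\frac1{2n}\Big)^{n-1}\frac{c_0\,e^{-nI_P(a)-1}}{(2+nG(a))^2}.
\]
Hence $-\log\PP(S_n\ge na)-nI_P(a)\le C_P(G(a)+\log n)$. Inequality \eqref{eq:csiszar}, applied to $P$, gives (i).

\medskip
\textbf{Part (ii).} We insert small copies of Example \ref{ex:three} in the law $P_0$ with tail $e^{-y^\kappa}$. Choose a subsequence $n_j$ and write $y_j:=a_{n_j}$. Put
\[
K_j:=(n_jy_j^\kappa)^{1/2},\qquad \omega_j:=e^{-y_j^\kappa+K_j},\qquad t_j:=\kappa y_j^{\kappa-1},\qquad d_j:=\frac1{2n_jt_j}.
\]
Then $K_j/y_j^\kappa\to0$ and $K_j/(n_j+\log y_j)\to\infty$. Take the subsequence so sparse that $y_1\ge2$, $y_{j+1}\ge(j+1)y_j$, $K_j\le y_j^\kappa/2$ and $\sum\omega_j\le1/2$.

Let $P_j$ be the law of $y_j+d_j(V+U)$, where $V$ has the law of Example \ref{ex:three} with $n=n_j$, and $U$ is independent and uniform on $[0,1/(2n_j)]$. It is supported within $1/t_j\le1$ of $y_j$. Define
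\[
P:=\Big(1-\sum_{j\ge1}\omega_j\Big)P_0+\sum_{j\ge1}\omega_jP_j .
\]
This law has a density. Its tail at $y$ lies between $\frac12e^{-y^\kappa}$ and $e^{-y^\kappa}+\sum_{y_j\ge y-1}\omega_j$, so $G(y)\sim y^\kappa$.

Fix a large $j$ and write $n,a,t,\omega$ for $n_j,y_j,t_j,\omega_j$. Let $P':=P-\omega P_j$. We claim that
\[
\varepsilon:=\int e^{t(y-a)}P'(dy)\le C_\kappa\,a^\kappa e^{-a^\kappa}.
\]
For $P_0$ this holds because $t(y-a)-y^\kappa$ is at most $-a^\kappa$ everywhere, and at most $-y^\kappa/2$ beyond a fixed multiple of $a$. The components with $1\le i<j$ contribute at most $e^{-(\kappa-o(1))a^\kappa}$. Those with $i>j$ contribute at most $\sum_{i>j}e^{-y_i^\kappa/4}\le e^{-a^\kappa}$. The claim follows, and so $\varepsilon/\omega\le C_\kappa a^\kappa e^{-K_j}$.

Since $\int e^{t(y-a)}P_j(dy)\le e$, the exponential Markov inequality bounds the probability that $S_n\ge na$ with at least one summand drawn from $P'$ by
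\[
n\varepsilon(e\omega+\varepsilon)^{n-1}=o(2^{-n}\omega^n).
\]
When all the summands are drawn from $P_j$, the event $(S_n\ge na)$ coincides with $(\sum V_i\ge0)$. This case has total probability $(2+o(1))2^{-n}\omega^n$, and so it dominates. In it, $X_i<a$ exactly when $V_i=-1$. By Example \ref{ex:three},
\[
\PP_{na}(X_1<a)\to\frac14,\qquad \PP_{na}(X_1<a,\ X_2<a)\to\frac18 .
\]
The covariance of the two indicators tends to $1/16$. It is at most three times the distance from $P_{na,2}$ to any product measure. That distance is therefore at least $1/48-o(1)$, which proves (ii). \qed

\end{document}
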